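\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Regret}{\mathrm{Regret}}

\title{Horizon-Free Reinforcement Learning by Optimism Alone:\\ a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of \citet{zjd22} that a tabular Markov Decision Process (MDP) can be learned in polynomial time with regret independent of the horizon. For $S$ states, $A$ actions, $K$ episodes and total reward at most $1$, we obtain regret $\tO(\sqrt{S^3AK})$, where the original bound is $\tO(\sqrt{S^9A^3K})$. Earlier horizon-free regret bounds need a separate routine that collects samples. Our algorithm is ordinary optimistic value iteration, with the estimates capped at a level that falls linearly to zero near the end of the episode. The cap forces the Bellman error to be small at every state-action pair that could be visited often, even before that pair has been sampled. The only outside result we use is Ville's inequality.
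\end{abstract}

\section{Introduction}

A basic question about tabular Markov Decision Processes (MDPs) is whether a long planning horizon makes learning harder. The standard setting for this question is an episodic time-homogeneous MDP with $S$ states, $A$ actions and horizon $H$, in which the rewards of an episode add up to at most $1$. Over $K$ episodes, the special case of contextual bandits forces regret $\Omega(\sqrt{SAK})$, and this bound does not involve $H$.

\citet{zjd22} proved that a polynomial-time algorithm can have regret that is polynomial in $S$ and $A$ and free of $H$, even inside logarithms. Their proof has four algorithmic components and more than twenty lemmas. Most of these serve an exploration stage that gathers initial samples before regret minimization begins. The recent sharpening by \citet{zzfd26} also contains a dedicated exploration routine. This leads us to ask:
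\begin{center}
\emph{Can optimism alone, with no sample collection routine, give regret independent of $H$?}
\end{center}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Paper} & \textbf{Regret} & \textbf{PAC Bound}\\ \hline
\citet{zjd21} & $\tO(\sqrt{SAK}+S^2A)\,\mathrm{polylog}\,H$ & $\tO(SA/\epsilon^2+S^2A/\epsilon)\,\mathrm{polylog}\,H$\\ \hline
\citet{lwy21} & -- & $(SA)^{O(S)}/\epsilon^5$\\ \hline
\citet{zjd22} & $\tO(\sqrt{S^9A^3K})$ & $\tO(S^9A^3/\epsilon^2)$\\ \hline
\citet{ly23} & -- & $\tO(S^2A/\epsilon^2+S^9A^3/\epsilon)$\\ \hline
\citet{zzfd26} & $\tO(\sqrt{SAK}+S^8A^3)$ & $\tO(SA/\epsilon^2+S^8A^3/\epsilon)$\\ \hline
This paper & $\tO(\sqrt{S^3AK})$ & $\tO(S^3A/\epsilon^2)$\\ \hline
\end{tabular}
\caption{Bounds for time-homogeneous MDPs with total reward at most $1$. The notation $\tO$ hides a polynomial in the logarithms of $S$, $A$, $K$, $1/\epsilon$ and $1/\delta$. It hides no dependence on $H$.}
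\label{tab:comparison}
\end{table}

\subsection{Our Result}

We show that it can, after a change to one line of the usual algorithm.

\begin{theorem}\label{thm:main}
Let the rewards be non-negative, with sum at most $1$ in every episode. For all $S,A,H,K\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
\Regret(K)\le 29\sqrt{S^3AK\,\ln(K+1)\,\ln(3S^2A/\delta)}.
\]
The algorithm uses $O(HS^2A)$ arithmetic operations per episode.
\end{theorem}

Theorem~\ref{thm:main} implies the main theorem of \citet{zjd22}. The model and assumptions are the same, and the polynomial factor is smaller by $S^3A$.\footnote{Their Theorem~1 prints the logarithmic factor as $\mathrm{polylog}(S,A,\log K,\log 1/\delta)$. We read this as a polynomial in $\log(SA)$, $\log K$ and $\log(1/\delta)$. This reading agrees with their abstract, their Table~1 and the bound derived in their Section~5, and it is how \citet{zzfd26} quote the result.} The usual conversion from regret \citep{jin18} gives the PAC bound in Table~\ref{tab:comparison}. Our bound is not optimal in $S$. Up to logarithms, it is below that of \citet{zzfd26} when $K\le S^{13}A^5$, and above it for larger $K$.

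\subsection{Related Work}

\paragraph{Tabular MDP.}
The outer structure of our proof is standard. Planning by maximizing over a confidence set at each step is the extended value iteration of \citet{joa10}. Bounding regret by a sum of Bellman errors is common to optimistic analyses; see \citet{aom17} and \citet{sj19}. We compare visit counts with their conditional means in the manner of \citet{dlb17}. Our confidence sets use a linear boundary that holds uniformly in time, a classical device treated systematically by \citet{hrms20}.

\paragraph{Dependence on Horizon.}
\citet{ja18} asked whether the sample complexity must grow polynomially in $H$. \citet{wdyk20} reduced the dependence to logarithmic, and \citet{zjd21} did so with an efficient algorithm. \citet{lwy21} removed $H$ altogether, at a cost exponential in $S$. \citet{zjd22} made the cost polynomial. The leading term was then improved by \citet{ly23} for sample complexity and by \citet{zzfd26} for regret. In the other direction, \citet{chen26} showed that regret $O(\sqrt{SAK})$ with an absolute constant is impossible.

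\paragraph{Comparison with \citet{zjd22}.}
We take from their work the idea of measuring the sample count of a pair $(s,a)$ against $U(s,a)$, the largest expected number of visits to it in one episode. They collect nearly $U(s,a)$ samples of each relevant pair. This requires clipped reference models, discounted planning, and approximation, concentration and perturbation results for stationary policies. We show that the regret behaves as if those samples were already present, so none of these tools is needed. We also avoid their analysis of total variance.

\paragraph{Comparison with \citet{zzfd26}.}
This is the closest work in technique, and two of our ingredients appear there. First, they bound the total deviation of the optimal values along a trajectory using the potential $\sum_y\min\{V_h^*(s),V_h^*(y)\}$. Our Lemma~\ref{lem:total} is that argument, stated for one $y$ at a time and for a general sequence of functions. Second, they show that giving up a short suffix of the episode loses little value. We need this in Lemma~\ref{lem:cap}, where we derive it from the total variation of the values in time, an idea of \citet{zlcd24}. Both facts are proved in full below.

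\citet{zzfd26} spend the suffix on reward-free exploration whenever an unlearned pair is reached. To get the optimal leading term, they also discretize the value functions and design a special bonus. We use none of these steps. To our knowledge, the new elements here are the decreasing cap, the pointwise bound of Lemma~\ref{lem:point}, and the use of the two in place of sample collection.

\section{Preliminaries}

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and $\I[\cdot]$ is the indicator. The set of distributions on $\cS$ is $\Delta(\cS)$. For $p,f\in\mathbb{R}^{\cS}$, let $pf=\sum_s p_sf(s)$. Inequalities between functions hold pointwise.

\paragraph{Episodic Tabular MDP.}
The MDP has a state space $\cS$ of size $S$, an action space $\cA$ of size $A$, a horizon $H$ and an initial distribution $\mu_1$. The transition laws $P_{s,a}\in\Delta(\cS)$ are unknown. As in \citet{zjd22}, the reward function $r:\cS\times\cA\to[0,1]$ is known. A policy $\pi$ is a sequence of maps $\pi_h:\cS\to\cA$. It generates $s_1\sim\mu_1$, $a_h=\pi_h(s_h)$ and $s_{h+1}\sim P_{s_h,a_h}$ for $h\in[H]$. We write $\E_{\pi,x}$ for the expectation when the trajectory starts at $s_1=x$.

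\begin{assumption}[Bounded Total Reward]\label{asm}
Under every policy, with $s_1\sim\mu_1$, we have $\sum_{h=1}^Hr(s_h,a_h)\le1$ almost surely.
\end{assumption}

\paragraph{Value Functions and Regret.}
Let $V_h^\pi(s)$ be the expected reward of $\pi$ over steps $h,\dots,H$, starting from $s_h=s$. The optimal values satisfy $V^*_{H+1}=0$ and $V_h^*(s)=\max_a\{r(s,a)+P_{s,a}V^*_{h+1}\}$. If episode $k$ starts at $s_1^k$ and uses the policy $\pi^k$, then
\[
\Regret(K)=\sum_{k=1}^K\Big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\Big).
\]

\paragraph{Additional Notations.}
Let $N^k(s,a,s')$ count the transitions $(s,a,s')$ before episode $k$, and let $N^k(s,a)=\sum_{s'}N^k(s,a,s')$. Let $n(s,a)=\sum_{h=1}^H\I[(s_h,a_h)=(s,a)]$ count the visits in a single trajectory, and define
\[
w^k(s,a)=\E_{\pi^k,s_1^k}[n(s,a)],\qquad U(s,a)=\max_{\pi}\max_{x\in\cS}\E_{\pi,x}[n(s,a)].
\]
Then $w^k(s,a)\le U(s,a)$ and $1\le U(s,a)\le H$. These two quantities occur only in the analysis. Finally, set
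\[
\iota=\ln(3S^2A/\delta)>1,\qquad L=\ln(K+1),\qquad \eta=\min\Big\{\tfrac12,\ \sqrt{SA\iota L/K}\Big\}.
\]

\section{Technical Overview}\label{sec:overview}

\citet{zjd22} identify two places where a factor $\log H$ enters an optimistic analysis. We treat both with one quantity.

Call a sequence of functions $W_1,\dots,W_{H+1}:\cS\to[0,B]$ \emph{$B$-excessive} if
\[
W_h(s)\ge W_{h+1}(s)\quad\text{and}\quad W_h(s)\ge P_{s,a}W_{h+1}\qquad\text{for all }h\in[H],\ s\in\cS,\ a\in\cA.
\]
Its \emph{drop} at $(h,s,a)$ is the expected downward movement in one step,
\[
D_h^W(s,a)=\sum_{s'}P_{s,a,s'}\big(W_h(s)-W_{h+1}(s')\big)_+ .
\]
Our optimistic estimates will be $1$-excessive for the true transitions, however few samples have been seen. Their Bellman error is at most their drop.

\paragraph{Source 1: Summing the Fluctuations.}
The estimation error at each step scales with the fluctuation of the next value, and these fluctuations must be summed over $H$ steps. We measure them by the drop, for which the sum telescopes. The next lemma adapts the total deviation bound of \citet{zzfd26}.

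\begin{lemma}[Total Drop]\label{lem:total}
If $W$ is $B$-excessive, then for every policy $\pi$ and all states $x,y$,
\[
\E_{\pi,x}\Big[\sum_{h=1}^H\I[s_h=y]\,D_h^W(s_h,a_h)\Big]\le B .
\]
\end{lemma}

\paragraph{Source 2: Summing the Inverse Counts.}
The harder term is $\sum_kw^k(s,a)/N^k(s,a)$. It behaves like the logarithm of the ratio between the last and first counts, which can be $\log(KH)$. If the count started at $U(s,a)$, the term would be of order $\log K$. This is why earlier algorithms collect initial samples.

We use Lemma~\ref{lem:total} a second time instead. That lemma holds for \emph{every} policy, including one that visits $(s,a)$ an expected $U(s,a)$ times. If the drop at $(s,a)$ were the same at every step, it would therefore be at most $B/U(s,a)$. The learner never has to find or run this policy. The same reasoning applies to any sequence that changes slowly in time.

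\begin{lemma}[Pointwise Drop]\label{lem:point}
If $W$ is $1$-excessive and $W_h\le W_{h+1}+\lambda$ for all $h\in[H]$, then
\[
D_h^W(s,a)\le\frac{1+\lambda H}{U(s,a)}\qquad\text{for all }h,s,a.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:structural}.

\paragraph{Making the Estimates Change Slowly.}
Lemma~\ref{lem:point} is useful only if $\lambda H$ is bounded independently of $H$. Ordinary estimates can change by a constant in the last step. However, Bellman updates do not expand the sup norm, so it is enough to slow the estimates down at the end of the episode. We do this with a cap that falls from $1$ to $0$ over the last $\eta H$ steps. The cap gives $\lambda H=1/\eta$ and costs at most $\eta S$ per episode.

\section{Main Algorithm}

\paragraph{Confidence Set.}
In episode $k$ we use
\begin{equation}\label{eq:conf}
\cP^k_{s,a}=\Big\{p\in\Delta(\cS):\ \big|N^k(s,a,s')-N^k(s,a)p_{s'}\big|\le\eta N^k(s,a)p_{s'}+\frac{\iota}{\eta}\ \text{ for all }s'\Big\}.
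\end{equation}
This set is all of $\Delta(\cS)$ if $N^k(s,a)=0$. Otherwise it contains the empirical distribution, so it is never empty.

\paragraph{Decreasing Cap.}
For $h\in[H+1]$, let
\[
c_h=\min\Big\{1,\ \frac{H+1-h}{\eta H}\Big\}.
\]
Algorithm~\ref{alg:main} is optimistic value iteration with $c_h$ in place of the customary cap $1$.

\begin{algorithm}[ht]
\caption{Optimistic Value Iteration with a Decreasing Cap}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE $V^k_{H+1}\leftarrow0$;
\FOR{$h=H,\dots,1$ and all $s\in\cS$}
\STATE $Q^k_h(s,a)\leftarrow r(s,a)+\max_{p\in\cP^k_{s,a}}pV^k_{h+1}$ for all $a\in\cA$;
\STATE $\pi^k_h(s)\leftarrow$ any maximizer of $Q^k_h(s,\cdot)$;
\STATE $V^k_h(s)\leftarrow\min\{c_h,\ \max_aQ^k_h(s,a)\}$;
\ENDFOR
\STATE Play $\pi^k$ for one episode and add its $H$ transitions to the counts;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Running Time.}
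The constraints in \eqref{eq:conf} confine each $p_{s'}$ to a subinterval of $[0,1]$. To maximize $pV^k_{h+1}$, start every coordinate at its lower endpoint and assign the remaining mass greedily, in decreasing order of $V^k_{h+1}(s')$. This takes one sort per step $h$ and $O(S)$ operations per pair, so an episode costs $O(HS^2A)$ operations.

\section{Regret Analysis}

We state three lemmas and then deduce the theorem. The first contains all the concentration we need. It is proved in Appendix~\ref{app:event}.

\begin{lemma}[Good Event]\label{lem:event}
With probability at least $1-\delta$, for all $k\in[K]$ and all $(s,a)$,
\[
\text{(i)}\ \ P_{s,a}\in\cP^k_{s,a},\qquad\qquad\text{(ii)}\ \ \sum_{j<k}w^j(s,a)\le2N^k(s,a)+4\iota U(s,a).
\]
\end{lemma}

Call this event $\cG$. The second lemma describes the effect of the cap. It is proved in Appendix~\ref{app:cap}.

\begin{lemma}[Effect of the Cap]\label{lem:cap}
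On $\cG$, for every $k\in[K]$:
\begin{itemize}
\item[(a)] $V^k$ is $1$-excessive, and $V^k_h\le V^k_{h+1}+1/(\eta H)$ for all $h\in[H]$;
\item[(b)] $V^k_1(s_1^k)\ge V_1^*(s_1^k)-\eta S$.
\end{itemize}
\end{lemma}

The third lemma bounds the Bellman error as though each pair had at least $2\iota U(s,a)$ samples from the start. It is proved in Appendix~\ref{app:error}. Define
\[
e^k_h(s,a)=V^k_h(s)-r(s,a)-P_{s,a}V^k_{h+1},\qquad \bar N^k(s,a)=\max\{N^k(s,a),\,2\iota U(s,a)\}.
\]

\begin{lemma}[Bellman Error]\label{lem:error}
On $\cG$, for all $k,h,s$ and $a=\pi^k_h(s)$,
\[
e^k_h(s,a)\le8\eta\,D_h^{V^k}(s,a)+\frac{4S\iota}{\eta\,\bar N^k(s,a)} .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $K<4SA\iota L$, then $\Regret(K)\le K\le2\sqrt{SAK\iota L}$. So assume $\eta=\sqrt{SA\iota L/K}$, and fix an outcome in $\cG$. The expectation below is over a fresh trajectory, with $\pi^k$, $V^k$ and $N^k$ held fixed. By Lemma~\ref{lem:cap}(b) and telescoping,
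\[
V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\le\eta S+V_1^k(s_1^k)-V_1^{\pi^k}(s_1^k)=\eta S+\E_{\pi^k,s_1^k}\Big[\sum_{h=1}^He^k_h(s_h,a_h)\Big].
\]
Since $V^k$ is $1$-excessive, summing Lemma~\ref{lem:total} over $y$ shows that its expected total drop is at most $S$. Lemma~\ref{lem:error} therefore gives
\begin{equation}\label{eq:regret}
\Regret(K)\le9\eta SK+\frac{4S\iota}{\eta}\sum_{s,a}\sum_{k=1}^K\frac{w^k(s,a)}{\bar N^k(s,a)} .
\end{equation}
Fix $(s,a)$, omit it from the notation, and let $G_k=U+\sum_{j\le k}w^j$. Lemma~\ref{lem:event}(ii), together with $w^k\le U$ and $\iota>1$, gives $G_k\le2N^k+6\iota U\le5\bar N^k$. Also $G_0=U$ and $G_K\le(K+1)U$. Hence
\[
\sum_{k=1}^K\frac{w^k}{\bar N^k}\le5\sum_{k=1}^K\frac{G_k-G_{k-1}}{G_k}\le5\ln\frac{G_K}{G_0}\le5L .
\]
Substituting into \eqref{eq:regret},
\[
\Regret(K)\le9\eta SK+\frac{20S^2A\iota L}{\eta}=29\sqrt{S^3AK\iota L}.\qedhere
\]
\end{proof}

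\section{Conclusion}

Optimistic value iteration with a decreasing cap has regret independent of the horizon. The reason is that a slowly changing excessive sequence cannot have a large drop at a pair that some policy visits often. We leave open whether this argument can be combined with the sharper bonus of \citet{zzfd26}, so as to keep their leading term $\tO(\sqrt{SAK})$ while reducing the additive term $\tO(S^8A^3)$.

\appendix

\section{Structural Lemmas for Excessive Sequences}\label{app:structural}

\begin{proof}[Proof of Lemma~\ref{lem:total}]
Let $Z_h=\min\{W_h(s_h),W_h(y)\}\in[0,B]$, and let $\E_h$ denote expectation given $s_1,\dots,s_h$. The two conditions in the definition of an excessive sequence give
\[
\E_h[Z_{h+1}]\le\min\{P_{s_h,a_h}W_{h+1},\,W_{h+1}(y)\}\le Z_h .
\]
When $s_h=y$ we can say more. Since $W_{h+1}(y)\le W_h(y)$,
\[
Z_h-Z_{h+1}\ge W_h(y)-\min\{W_{h+1}(s_{h+1}),W_h(y)\}=\big(W_h(y)-W_{h+1}(s_{h+1})\big)_+ .
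\]
So in all cases $\E_h[Z_h-Z_{h+1}]\ge\I[s_h=y]\,D^W_h(s_h,a_h)$. Take expectations, sum over $h$, and use $Z_1-Z_{H+1}\le B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:point}]
Fix $h,s,a$. We build a sequence whose drop at $(s,a)$ is at least $D^W_h(s,a)$ at every step. For $j\in[H+1]$, let
\[
F_j=W_{h+1}+\lambda(H+1-j).
\]
These functions take values in $[0,1+\lambda H]$ and are non-increasing in $j$. For every state $z$, action $b$ and $j\in[H]$,
\[
P_{z,b}F_{j+1}=P_{z,b}W_{h+1}+\lambda(H-j)\le W_h(z)+\lambda(H-j)\le F_j(z).
\]
Thus $F$ is $(1+\lambda H)$-excessive. Moreover, for all $j\in[H]$ and $s'\in\cS$,
\[
F_j(s)-F_{j+1}(s')=W_{h+1}(s)+\lambda-W_{h+1}(s')\ge W_h(s)-W_{h+1}(s'),
\]
so $D^F_j(s,a)\ge D^W_h(s,a)$. Apply Lemma~\ref{lem:total} to $F$, with $y=s$ and with $\pi,x$ attaining the maximum that defines $U(s,a)$. Drops are non-negative, so we may keep only the steps with $a_j=a$. This gives $U(s,a)\,D^W_h(s,a)\le1+\lambda H$.
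\end{proof}

\section{Proof of Lemma~\ref{lem:event}}\label{app:event}

We use Ville's inequality \citep{ville39}: if $(M_t)_{t\ge0}$ is a non-negative supermartingale with $M_0=1$, then $\Pr[\exists t:M_t\ge e^\iota]\le e^{-\iota}$.

\paragraph{Part (i).}
Fix $(s,a,s')$ and $\theta\in\{\eta,-\eta\}$, and let $q=P_{s,a,s'}$. Number the steps of all episodes consecutively. Let $N_t$ and $N'_t$ count the occurrences of $(s,a)$ and of $(s,a,s')$ in the first $t$ steps. As $|\theta|\le1$, a Bernoulli variable $X$ with mean $q$ satisfies $\E e^{\theta X}=1+q(e^\theta-1)\le e^{q\theta+q\theta^2}$. Hence
\[
M_t=\exp\big(\theta(N'_t-qN_t)-\theta^2qN_t\big)
\]
is a supermartingale. Apply Ville's inequality for both signs of $\theta$. Except with probability $2e^{-\iota}$, we get $|N'_t-qN_t|\le\eta qN_t+\iota/\eta$ for all $t$, which is the constraint in \eqref{eq:conf}.

\paragraph{Part (ii).}
Fix $(s,a)$ and omit it from the notation. Condition on the first $k-1$ episodes and on $s_1^k$. Let $I_h$ indicate a visit to $(s,a)$ at step $h$ of episode $k$, and let $n^k=\sum_hI_h$, so that $\E[n^k]=w^k$. The MDP is time-homogeneous and $U$ is a maximum over all policies and starting states. So, given the trajectory up to step $h$, the expected number of visits from step $h$ on is at most $U$. Therefore
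\[
\E[(n^k)^2]\le2\,\E\Big[\sum_hI_h\sum_{h'\ge h}I_{h'}\Big]\le2Uw^k .
\]
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
\[
\E\big[e^{-n^k/(2U)}\big]\le1-\frac{w^k}{2U}+\frac{2Uw^k}{8U^2}\le e^{-w^k/(4U)} .
\]
Thus $M_k=\exp\big(\sum_{j\le k}(w^j-2n^j)/(4U)\big)$ is a supermartingale. As $N^k=\sum_{j<k}n^j$, Ville's inequality gives (ii) for all $k$, except with probability $e^{-\iota}$.

\medskip
A union bound over triples and pairs leaves a failure probability of at most $(2S^2A+SA)e^{-\iota}\le\delta$. \qed

\section{Proof of Lemma~\ref{lem:cap}}\label{app:cap}

Write $V=V^k$ and $\lambda=1/(\eta H)$. Define $(Tf)(s)=\max_a\max_{p\in\cP^k_{s,a}}\{r(s,a)+pf\}$, so that $V_h=\min\{c_h,TV_{h+1}\}$.

\paragraph{Part (a).}
We claim that $V_{h+1}\le V_h\le V_{h+1}+\lambda$ for all $h\in[H]$. For $h=H$ this holds because $0\le V_H\le c_H\le\lambda$. It passes from $h+1$ to $h$ because $c_{h+1}\le c_h\le c_{h+1}+\lambda$, and because $f\le g\le f+\lambda$ implies $Tf\le Tg\le Tf+\lambda$. In particular, $0\le V_h\le c_h\le1$.

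Next, $P_{s,a}V_{h+1}\le(TV_{h+1})(s)$, since $P_{s,a}\in\cP^k_{s,a}$ and $r\ge0$. Also $P_{s,a}V_{h+1}\le c_{h+1}\le c_h$. Hence $P_{s,a}V_{h+1}\le V_h(s)$, and $V$ is $1$-excessive.

\paragraph{Part (b).}
Consider value iteration in the true MDP, capped at $1$:
\[
v_0=0,\qquad v_t(s)=\min\Big\{1,\ \max_a\{r(s,a)+P_{s,a}v_{t-1}\}\Big\}.
\]
Let $m=\lfloor\eta H\rfloor$. We prove in turn the three relations
\[
V_1^*(s_1^k)=v_H(s_1^k),\qquad v_H\le v_{H-m}+\eta S,\qquad v_{H-m}\le V_1 .
\]

Call $(s,h)$ reachable if $s_h=s$ has positive probability under some policy started from $\mu_1$. For such a pair $V_h^*(s)\le1$. Otherwise, following that policy until step $h$ and acting optimally from then on would violate Assumption~\ref{asm}. Every possible successor of a reachable pair, under any action, is reachable. Backward induction then gives $V^*_h(s)=v_{H+1-h}(s)$ on reachable pairs, and the first relation follows.

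The map taking $v_{t-1}$ to $v_t$ is monotone and does not expand the sup norm. Since $v_1\ge v_0$, the functions $v_t$ are non-decreasing in $t$, while the gaps $g_t=\|v_t-v_{t-1}\|_\infty$ are non-increasing. Furthermore,
\[
\sum_{t=1}^Hg_t\le\sum_s\sum_{t=1}^H\big(v_t(s)-v_{t-1}(s)\big)=\sum_sv_H(s)\le S .
\]
The last $m$ of these $H$ gaps are the smallest, so they add up to at most $mS/H\le\eta S$. This is the second relation.

Finally, $c_h=1$ for $h\le H-m$, and $P_{s,a}\in\cP^k_{s,a}$ for all $(s,a)$. Backward induction from $V_{H-m+1}\ge0=v_0$ gives $V_h\ge v_{H-m+1-h}$ for $h\le H-m+1$. The case $h=1$ is the third relation. \qed

\section{Proof of Lemma~\ref{lem:error}}\label{app:error}

Write $V=V^k$, $e=e^k_h(s,a)$, $D=D^V_h(s,a)$, $N=N^k(s,a)$, $U=U(s,a)$ and $q=P_{s,a}$. Let $f(s')=V_h(s)-V_{h+1}(s')$. Then $D=qf_+$, and Lemma~\ref{lem:cap}(a) gives $|f|\le1$ and $qf\ge0$.

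\paragraph{Case 1: $N\le2\iota U$.}
Since $r\ge0$, we have $e\le qf\le D$. By Lemma~\ref{lem:cap}(a), we may apply Lemma~\ref{lem:point} with $\lambda=1/(\eta H)$. As $\bar N^k(s,a)=2\iota U$ in this case,
\[
e\le\frac{1+1/\eta}{U}\le\frac{2}{\eta U}=\frac{4\iota}{\eta\,\bar N^k(s,a)} .
\]

\paragraph{Case 2: $N>2\iota U$.}
Let $p\in\cP^k_{s,a}$ attain the maximum in $Q^k_h(s,a)$. Both $p$ and $q$ satisfy \eqref{eq:conf}, so for each $s'$,
\[
|p_{s'}-q_{s'}|\le\eta(p_{s'}+q_{s'})+\frac{2\iota}{\eta N}\le\eta|p_{s'}-q_{s'}|+2\eta q_{s'}+\frac{2\iota}{\eta N}.
\]
Since $\eta\le1/2$, this gives $|p_{s'}-q_{s'}|\le4\eta q_{s'}+4\iota/(\eta N)$. The action $a$ is greedy, so $V_h(s)\le r(s,a)+pV_{h+1}$. As $p$ and $q$ both have total mass one,
\[
e\le(p-q)V_{h+1}=(q-p)f\le4\eta\,q|f|+\frac{4S\iota}{\eta N}.
\]
To finish, note that $q|f|=2qf_+-qf\le2D$ and that $N=\bar N^k(s,a)$. \qed

\end{document}
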